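# Sharp limits on the preferences expressed by cumulative distribution networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative distribution networks (CDNs) were proposed as models of preferences between variables. We determine how strong these preferences can be when every local function is a cumulative distribution function of at most $k$ variables. Over preference cycles of all lengths, the probability with which every variable beats the next has supremum exactly $1-k^k/(k+1)^{k+1}$. For tree-structured networks the supremum is the same when $k\le2$, and it equals $1-(\sqrt2+\sqrt{k-1})^{-2}$ when $k\ge3$. We then show that every tournament on $n\ge k$ variables can be expressed with a margin over $1/2$ of order $\min\{k,\sqrt{k\ln(en/k)}\}/n$, and that this order is optimal for almost all tournaments. If at most a third of the pairs of variables share a function, the optimal order for almost all tournaments drops to $1/n$. The classical $3/4$ bound for nontransitive dice and Alon's $n^{-1/2}$ bound for elections are extreme cases of these results.

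## 1 Introduction

Huang and Frey [8] introduced the cumulative distribution network (CDN), in which a joint cumulative distribution function (CDF) is a product of local functions. Their motivation was ranking: the local functions are meant to supply evidence about how the variables are ordered. They gave an inference algorithm for trees, which was later extended to graphs of small treewidth [9]. Less is known about what these models can represent, a question also raised by Silva [17].

In a ranking problem, a basic prediction is the probability $\Pr\{X_i>X_j\}$ that one competitor beats another. We ask how large these probabilities can be made for a prescribed pattern of winners. A pattern that follows a single ordering can be expressed with certainty, so the difficulty lies in cycles.

Two extreme cases are classical. For independent variables, the winning probabilities around a cycle can all approach $3/4$ but cannot all reach it [18, 19, 20]. For unrestricted joint distributions, Alon [1] showed that every tournament on $n$ variables can be expressed with a margin of order $n^{-1/2}$, and that this is optimal. CDNs whose local functions are CDFs of at most $k$ variables lie between these cases. Independence corresponds to $k=1$, and $k=n$ imposes no restriction.

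We answer both questions for every $k$. For cycles of unrestricted length we find the exact threshold, both on arbitrary graphs and on trees. For tournaments we find the optimal worst-case margin up to absolute constants. The upper bounds hold for any number of local functions and assume no parametric form. Each is matched by an explicit network.

### 1.1 Example: A chain that exceeds the bound for independent variables

Let $C_1,\dots,C_6$ be independent binary variables with the probabilities in Table 1, and let $C_0=0$. Define

$$X_i=7\max(C_{i-1},C_i)-i\quad(1\le i\le 6),\qquad X_7=X_0=0.$$

Each $C_j$ affects only $X_j$ and $X_{j+1}$, and it does so through a maximum. The joint CDF is therefore a chain-structured CDN whose functions have at most two arguments.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\Pr\{C_i=1\}$ | 1/5 | 1/4 | 1/3 | 2/5 | 1/2 | 2/3 | |
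| $\Pr\{X_{i-1}>X_i\}$ | 4/5 | 4/5 | 4/5 | 4/5 | 4/5 | 4/5 | 5/6 |

Table 1: A preference cycle on seven variables.

For $i\le6$, the comparison $X_{i-1}>X_i$ fails exactly when $C_i=1$ and the two preceding coins, where they exist, are zero. For $i=7$ it fails exactly when $C_5=C_6=0$. Every variable thus beats the next with probability at least $4/5$. We will see that longer chains approach $23/27$, and that no product of bivariate CDFs reaches this value.

## 2 Cumulative distribution networks and preferences

**Definition.** *A CDN over real variables $X_1,\dots,X_n$ is a joint CDF*

$$F(\mathbf x)=\prod_{c\in\mathcal C}\phi_c(\mathbf x_c),$$

*where $\mathcal C$ is finite, each $\phi_c$ is a CDF of the variables indexed by a set $V_c$, and the sets $V_c$ cover $\{1,\dots,n\}$. Its arity is $\max_c|V_c|$. It is tree-structured if the bipartite graph joining each $c$ to the members of $V_c$ has no cycle.*

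The requirement that each $\phi_c$ be a CDF is the usual form of the sufficient conditions in [8], and we assume it throughout. It gives a standard latent representation (see [11]). If the vectors $\mathbf Y_c\sim\phi_c$ are independent, then $F$ is the joint CDF of

$$X_i=\max_{c:\,i\in V_c}Y_{c,i}.\tag{1}$$

**Definition.** *For a directed graph on the variables, the strength with which a CDN expresses that graph is*

$$\min_{i\to j}\Pr\{X_i>X_j\}.$$

*The margin is the strength minus $1/2$.*

Our constructions use local functions that are not smooth, but this does not affect any supremum below. Adding independent $\mathcal N(0,\epsilon^2)$ noise to every $Y_{c,i}$ makes all local functions smooth and keeps the graph. By Fatou's lemma, the lower limit of the strength as $\epsilon\to0$ is at least the original strength.

## 3 Cyclic preferences in CDNs

Define

$$f_k=\frac{k^k}{(k+1)^{k+1}},\qquad g_k=\begin{cases}f_k,&k=1,2,\\ (\sqrt2+\sqrt{k-1})^{-2},&k\ge3.\end{cases}$$

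**Theorem (Cycles).** *Let $k\ge1$. Over directed cycles of all lengths and CDNs of arity at most $k$, the supremum of the strength is $1-f_k$. Over tree-structured CDNs of arity at most $k$, it is $1-g_k$. Neither supremum is attained. Both upper bounds remain valid if the maximum in (1) is replaced by any measurable function of $(\mathbf Y_c: i\in V_c)$.*

| $k$ | 1 | 2 | 3 | 4 | 10 | large $k$ |
|---|---|---|---|---|---|---|
| Any graph | 3/4 | 23/27 | 229/256 | 0.918 | 0.965 | $1-(1+o(1))/(ek)$ |
| Trees | 3/4 | 23/27 | 7/8 | 0.899 | 0.949 | $1-(1+o(1))/k$ |

Table 2: Thresholds for preference cycles. Decimal entries are rounded.

### 3.1 Upper bounds

We will unroll the cycle into an infinite sequence. Very strong preferences would make long descending stretches of this sequence only exponentially unlikely, whereas periodicity makes them factorially unlikely. The first estimate uses an ordered form of the Lovász local lemma [15], whose short proof we include.

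**Lemma (Ordered events).** *Let $E_1,E_2,\dots$ have probabilities at most $f$. Suppose that $E_i$ is independent of the family $\{E_j:j<\ell(i)\}$, where $\ell(i)\le i$. Suppose also that numbers $y_j\in(0,1)$, $j\in\mathbb Z$, satisfy*

$$(1-y_i)\prod_{j=\ell(i)}^{i-1}y_j\ \ge\ f\qquad(i\ge1).\tag{2}$$

*Then the probability $a_m$ that none of $E_1,\dots,E_m$ occurs is at least $y_1\cdots y_m$.*

*Proof.* Put $a_j=1$ for $j\le0$. We show by induction that $a_i\ge y_ia_{i-1}$, which is clear for $i\le0$. Independence, the induction hypothesis and (2) give

$$a_i\ \ge\ a_{i-1}-fa_{\ell(i)-1}\ \ge\ a_{i-1}\Big(1-f\prod_{j=\ell(i)}^{i-1}y_j^{-1}\Big)\ \ge\ y_ia_{i-1}.\qquad\square$$

*Proof of the upper bounds.* Let $f=f_k$, or $f=g_k$ for trees. Discard the variables outside the cycle and index the rest modulo its length $n$. Suppose for a contradiction that $\Pr\{X_{i-1}\le X_i\}\le f$ for all $i$. At least one of these events always occurs, so $nf\ge1$. Since $f<1/k$, we have $n>k$.

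**Unrolling.** For each $c$, split $\{i\in\mathbb Z: i\bmod n\in V_c\}$ into maximal intervals, which we call *runs*. Each run has at most $k$ points, because $|V_c|\le k<n$. Give each run of $c$ its own independent copy of $\mathbf Y_c$. For $i\in\mathbb Z$, compute $W_i$ by the same rule as $X_{i\bmod n}$, using the copies whose runs contain $i$.

At most one run of each $c$ meets $\{i-1,i\}$. Hence $(W_{i-1},W_i)$ has the same law as $(X_{i-1},X_i)$, and the event $E_i=\{W_{i-1}\le W_i\}$ has probability at most $f$. The variables $W_0,W_n,W_{2n},\dots$ are independent and identically distributed, so

$$a_{mn}\le\Pr\{W_0>W_n>\dots>W_{mn}\}\le\frac1{(m+1)!}.\tag{3}$$

It now suffices to satisfy (2) with weights that are bounded away from zero. The lemma then contradicts (3) for large $m$. We may use any $\ell(i)$ such that all runs meeting $\{i-1,i\}$ lie in $[\ell(i),\infty)$.

**Arbitrary graphs.** Take $\ell(i)=i-k$ and $y_j=k/(k+1)$. Then (2) holds with equality for $f=f_k$. This also covers trees with $k\le2$.

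**Trees with $k\ge3$.** Two functions in a tree share at most one variable, so two runs share at most one point. Call $\{i-1,i\}$ *link $i$*. The links contained in a run of at least two points form a *block*, and a link contained in no run forms a block by itself. The blocks partition the links into intervals of length between $1$ and $k-1$.

A run with at least two points that meets link $i$ must contain link $i-1$, $i$ or $i+1$. For a block with links $s,\dots,s+h-1$, we may therefore take

$$\ell(i)=s-1\qquad(s<i\le s+h).$$

Put

$$d=\sqrt{2f},\qquad r=1-d,\qquad\beta=1-d/2,\qquad\alpha=r/\beta.$$

The definition of $g_k$ gives $r-(k-3)f=d$, so $r\ge d$. We also have $\alpha\le\beta$ and $(1-\alpha)\beta=d/2$. Assign weights to the block as follows.

- Set $y_s=\alpha$ if the preceding block has length at least two, and $y_s=\beta$ otherwise.
- Set $y_{s+j}=(r-jf)/(r-(j-1)f)$ for $1\le j\le h-2$.
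- If $h\ge2$, set $y_{s+h-1}=\beta$.

These weights take finitely many values, all in $(0,1)$. Whatever the length of the preceding block, $y_{s-1}y_s\ge\alpha\beta=r$. Telescoping then gives

$$y_{s-1}\cdots y_{s+j}\ \ge\ r-jf\ \ge\ d\qquad(0\le j\le\max(h-2,0)).$$

We can now check (2) for every $i$ with $s<i\le s+h$:

| Case | $1-y_i$ | Lower bound on $y_{s-1}\cdots y_{i-1}$ |
|---|---|---|
| $i=s+j$, $1\le j\le h-2$ | $f/(r-(j-1)f)$ | $r-(j-1)f$ |
| $i=s+h-1$, $h\ge2$ | $d/2$ | $d$ |
| $i=s+h$, $h\ge2$ | $1-\alpha$ | $d\beta$ |
| $i=s+1$, $h=1$ | $d/2$ | $r$ |

In each row the product of the last two entries is at least $d^2/2=f$. $\square$

### 3.2 Matching networks

*Proof of the lower bounds.* Fix $0<f<1/2$ and a nondecreasing integer function $\ell$ with $\ell(i)\le i-1$. Define

$$a_i=1\quad(i\le0),\qquad a_i=a_{i-1}-fa_{\ell(i)-1}\quad(i\ge1).\tag{4}$$

Suppose that some term is nonpositive, and let $n\ge3$ be the first such index. We construct a cycle of strength at least $1-f$.

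Take independent binary variables $C_j$ with $\Pr\{C_j=0\}=a_j/a_{j-1}$ for $j<n$, so that $C_j=0$ for $j\le0$. Put

$$Z_i=\max_{\ell(i+1)\le j\le i}C_j\quad(0\le i<n),\qquad Z_n=1,\qquad X_i=nZ_i-i.$$

Then $X_0=X_n=0$, and $X_{i-1}\le X_i$ holds exactly when $Z_{i-1}=0$ and $Z_i=1$. For $i<n$, this means that $C_{\ell(i)}=\dots=C_{i-1}=0$ and $C_i=1$. That event has probability

$$\frac{a_{i-1}}{a_{\ell(i)-1}}\Big(1-\frac{a_i}{a_{i-1}}\Big)=f.$$

For $i=n$ the probability is $a_{n-1}/a_{\ell(n)-1}\le f$.

For $1\le i<n$, the variable $X_i$ is a maximum of terms $nC_j-i$. We thus have a CDN with one function for each coin and a unary function for the constant $X_n$. It remains to choose $\ell$ and show that (4) has a nonpositive term.

**Arbitrary graphs.** Let $f>f_k$ and $\ell(i)=i-k$. Coin $j$ affects only $X_j,\dots,X_{j+k-1}$. The arity is thus at most $k$, and the network is tree-structured if $k\le2$.

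If all $a_i$ were positive, the ratios $x_i=a_i/a_{i-1}$ would satisfy $x_i=1-f/(x_{i-1}\cdots x_{i-k})$, with $x_i=1$ for $i\le0$. By induction they would be nonincreasing. Their limit $x\in[0,1]$ would satisfy $x^k(1-x)=f$. This is impossible, since the maximum of $x^k(1-x)$ on $[0,1]$ is $f_k$.

**Trees with $k\ge3$.** Let $f>g_k$ and $b_t=t(k-1)$ for $t\in\mathbb Z$. Set $\ell(i)=b_t$ for $b_t+2\le i\le b_{t+1}+1$. The coins with $b_t\le j<b_{t+1}$ affect only those $X_i$ with $b_t\le i\le b_{t+1}$ and $1\le i<n$. Multiplying their functions together for each $t$ gives a chain of arity at most $k$, with $X_n$ isolated.

By (4), the numbers $u_t=a_{b_t-1}$ satisfy

$$u_{t+1}=(1-(k-3)f)u_t-2fu_{t-1}\qquad(t\ge1).$$

If they were all positive, the ratios $z_t=u_{t+1}/u_t$ would satisfy

$$z_t-z_{t-1}=1-(k-3)f-\frac{2f}{z_{t-1}}-z_{t-1}\ \le\ 1-(k-3)f-2\sqrt{2f}.$$

The right side is a negative constant for $f>g_k$, so $z_t$ would eventually be negative. This contradiction completes the proof. $\square$

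## 4 Arbitrary preferences in CDNs

A tournament prescribes a winner for each of the $N=\binom n2$ pairs. We write $T_{ij}=1$ and $T_{ji}=-1$ when $i\to j$. Call a CDN *sparse* if at most $N/3$ pairs of variables share a function, and put

$$\psi(n,k)=\min\Big\{k,\ \sqrt{k\ln(en/k)}\Big\}.$$

The *best margin* of a tournament in a class of CDNs is the supremum of its margins over that class.

**Theorem (Tournaments).** *There is an absolute constant $C$ such that the following statements hold for all $n\ge2$ and $1\le k\le n$.*

*(a) Among CDNs of arity at most $k$, every tournament on $n$ variables has best margin at least $\psi(n,k)/(1000n)$. All but a fraction $2^{-N/20}$ of tournaments have best margin at most $C\psi(n,k)/n$.*

*(b) Among sparse CDNs of any arity, every tournament on $n$ variables has best margin at least $1/(16n)$. All but a fraction $2^{-N/20}$ of tournaments have best margin at most $C/n$.*

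The worst-case margin therefore grows linearly in the arity until $k$ is about $\ln n$. Beyond that point it grows as $\sqrt{k\ln(en/k)}$.

### 4.1 Building a network from ballots

A *ballot* is an ordering, with ties allowed, of a subset of the variables. Its matrix $\sigma$ has $\sigma_{ij}=1$ and $\sigma_{ji}=-1$ when $i$ is placed above $j$, and is zero elsewhere. In a weighted family of ballots, the *load* of a variable is the total weight of the ballots containing it. The next lemma adapts the common-shock construction of Marshall and Olkin [13].

**Lemma (Ballots).** *Take finitely many ballots, each on at most $k$ variables, with weights $w_c>0$ and all loads at most one. Suppose that $\sum_cw_c\sigma^c_{ij}\ge\mu\ge0$ whenever $i\to j$. Then the best margin among CDNs of arity at most $k$ is at least $\mu/4$.*

*Proof.* Replace each ballot by two ballots of half its weight that break its ties in opposite ways. Add one-variable ballots to make every load equal to one. Let the $U_c$ be independent, with CDFs $t^{w_c}$ on $[0,1]$. In (1), put

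$$Y_{c,i}=U_c+\eta\cdot(\text{position of }i\text{ from the bottom of ballot }c).$$

Fix an arc $i\to j$, and let $w$ be the total weight of the ballots containing both variables. As $\eta\downarrow0$, the comparison is decided by the largest $U_c$ among ballots containing $i$ or $j$. Ballot $c$ supplies this value with probability $w_c/(2-w)$. The ballots containing $i$ but not $j$ have total weight $1-w$. Hence

$$\Pr\{X_i>X_j\}\ \longrightarrow\ \frac{1-w+\frac12\big(w+\sum_cw_c\sigma^c_{ij}\big)}{2-w}\ \ge\ \frac12+\frac\mu4.\qquad\square$$

*Proof of the lower bounds.* First let $k\ge2$. Put

$$b=\lfloor k/2\rfloor,\qquad m=\min\{b,\ 1+\lfloor\log_{11}(n/b)\rfloor\},\qquad\theta=\sqrt{mb/8}.$$

We have $b\ge k/3$ and $1+\lfloor\log_{11}(n/b)\rfloor\ge\frac14\ln(en/k)$, so $\theta\ge\psi(n,k)/10$.

Let $S$ be a sum of $b$ independent uniform signs, and let $q=\Pr\{S\ge\theta\}$. A sum of $h$ such signs has second moment $h$ and fourth moment at most $3h^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt h/2$ with probability at least $3/32>1/11$. Splitting the $b$ signs into $m$ groups, each of size at least $b/(2m)$, gives

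$$q\ge11^{-m}\ge\frac b{11n}.\tag{5}$$

Choose a uniformly random set $A$ of $b$ variables, with independent uniform signs $\xi_i$ for $i\in A$. Let $A^+$ and $A^-$ be the parts of $A$ with each sign, and define

$$J=\Big\{j\notin A:\ \sum_{i\in A}\xi_iT_{ji}\ge\theta\Big\}.$$

Given $A$, each $j\notin A$ belongs to $J$ with probability $q$. Split $J$ into $\lceil|J|/b\rceil$ groups of size at most $b$. For each group $J'$, form two ballots:

$$A^-\text{ above }J'\text{ above }A^+,\qquad\text{and}\qquad A^+\text{ above }A^-.$$

Variables within each displayed set are tied. Give each ballot the probability of $(A,\xi)$ as its weight, and collect the ballots over all outcomes. By (5), every load is at most

$$q+\frac bn\cdot2\Big(1+\frac{nq}b\Big)=3q+\frac{2b}n\le25q.$$

The two ballots cancel on pairs inside $A$, and they contribute nothing on pairs outside $A$. Since the signs $\xi_iT_{ji}$, $i\in A$, are exchangeable, the outcomes with $i\in A$ and $j\notin A$ contribute

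$$\frac{b(n-b)}{n(n-1)}\cdot\frac{\mathbb E[S\,\mathbf 1\{S\ge\theta\}]}b\ \ge\ \frac{q\theta}{2n}$$

to $T_{ji}\sum_cw_c\sigma^c_{ji}$. The outcomes with $j\in A$ and $i\notin A$ contribute the same amount. After dividing all weights by $25q$, the Ballots lemma gives a best margin of at least $\theta/(100n)\ge\psi(n,k)/(1000n)$.

For $k=1$ and for part (b), independent variables suffice. For each arc $i\to j$, give $X_i$ mass $1/(4n)$ at each of $j+\frac12$ and $-j+\frac12$. Split its remaining mass, which is at least $1/2$, equally between $i$ and $-i$.

Without the shifts by $\frac12$, all these distributions are symmetric and every $\mathbb E\operatorname{sgn}(X_i-X_j)$ is zero. The shifts affect only ties. For $i\to j$, they resolve the ties at $\pm j$ in favor of $i$ and preserve all other ties. Thus $\mathbb E\operatorname{sgn}(X_i-X_j)\ge1/(8n)$. Adding independent uniform noise on $[0,\frac14]$ breaks the remaining ties evenly and gives a margin of at least $1/(16n)$. $\square$

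### 4.2 Decomposing the preferences of a network

Let $\mathbf X'$ be an independent copy of $\mathbf X$, and define

$$M_{ij}=\mathbb E\operatorname{sgn}(X_i-X_j),\qquad M^0_{ij}=\mathbb E\operatorname{sgn}(X_i-X'_j),\qquad R=M-M^0.$$

The matrix $M^0$ depends only on the marginals, while $R$ is the contribution of dependence. We show that $M^0$ is close to a matrix of low rank, and that $R$ is close to a member of a small fixed family.

**Lemma (Marginal part).** *For every integer $r\ge1$, there is a matrix $L$ of rank at most $r$ with $\sum_{i,j}|M^0_{ij}-L_{ij}|\le n^2/r$.*

*Proof.* Let $\bar F$ be the average of the $n$ marginal CDFs. Using fresh randomness, choose $\hat X_i$ uniformly in $[\bar F(X_i-),\bar F(X_i)]$, and define $\hat X'_j$ in the same way. The average of the laws of the $\hat X_i$ is uniform on $[0,1]$, so none of them has atoms. The transformation almost surely preserves strict comparisons between $X_i$ and $X'_j$, and it breaks ties evenly. Hence $M^0_{ij}=\mathbb E\operatorname{sgn}(\hat X_i-\hat X'_j)$.

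Cut $[0,1]$ into $r$ equal intervals, and let $p_{it}$ be the probability that $\hat X_i$ lies in interval $t$. Put $L_{ij}=\sum_{t,u}p_{it}\operatorname{sgn}(t-u)p_{ju}$. This matrix has rank at most $r$, and $|M^0_{ij}-L_{ij}|\le\sum_tp_{it}p_{jt}$. Summing over $i,j$ and using $\sum_ip_{it}=n/r$ proves the claim. $\square$

A *comparison matrix* has the form

$$\tau_{ij}=\mathbf 1\{i\in A,\ j\in B\}\operatorname{sgn}(u_i-v_j),$$

where $1\le|A|,|B|\le k$ and the $u_i,v_j$ are real. Let $\mathcal K$ be the convex hull of the finitely many matrices $\pm\tau/(|A|+|B|)$.

**Lemma (Dependent part).** *Every CDN of arity at most $k$ satisfies $R\in8n\mathcal K$.*

*Proof.* Number the functions $1,\dots,|\mathcal C|$, and let $\mathbf Y'$ be an independent copy of $\mathbf Y$. Compute $\mathbf X^c$ by (1), using $\mathbf Y$ for the first $c$ functions and $\mathbf Y'$ for the rest. Then

$$R_{ij}=\sum_c\mathbb E\big[\operatorname{sgn}(X_i-X^c_j)-\operatorname{sgn}(X_i-X^{c-1}_j)\big].$$

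Compute $\tilde{\mathbf X}^c$ from $\mathbf Y$ with only $\mathbf Y_c$ replaced by $\mathbf Y'_c$. Exchanging $\mathbf Y_c$ and $\mathbf Y'_c$ preserves the joint law. It swaps $\mathbf X$ with $\tilde{\mathbf X}^c$, and $\mathbf X^c$ with $\mathbf X^{c-1}$. Averaging over this exchange gives $R=\frac12\sum_c\mathbb E\,Q^c$, where

$$Q^c_{ij}=\operatorname{sgn}(X_i-X^c_j)-\operatorname{sgn}(X_i-X^{c-1}_j)-\operatorname{sgn}(\tilde X^c_i-X^c_j)+\operatorname{sgn}(\tilde X^c_i-X^{c-1}_j).$$

This matrix vanishes outside $A_c\times B_c$, where

$$A_c=\{i:X_i\ne\tilde X^c_i\},\qquad B_c=\{j:X^c_j\ne X^{c-1}_j\}.$$

Both sets lie in $V_c$. Thus $Q^c$ is either zero or a signed sum of four comparison matrices on $A_c\times B_c$, and $Q^c\in4(|A_c|+|B_c|)\mathcal K$.

If $X_i>\tilde X^c_i$, then $c$ is the unique maximizer for $X_i$ in (1). For fixed $i$ these events are disjoint, so

$$\sum_c\Pr\{i\in A_c\}=2\sum_c\Pr\{X_i>\tilde X^c_i\}\le2.$$

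The set $B_c$ has the same law as $A_c$. Hence $\sum_c\mathbb E(|A_c|+|B_c|)\le4n$. The result follows because $\mathcal K$ is convex and contains zero. $\square$

We next use Sudakov's inequality [10, Chapter 3]. It states that a bounded set $\mathcal S$ in Euclidean space can be covered by at most $\exp(C_0\omega^2/\rho^2)$ balls of radius $\rho$. Here $C_0$ is an absolute constant and $\omega=\mathbb E\sup_{x\in\mathcal S}\langle G,x\rangle$ for a standard Gaussian vector $G$.

**Lemma (Covering).** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. For all $n\ge2$ and $1\le k\le n$, there is a family $\mathcal R$ of at most $2^{\epsilon N}$ matrices such that every $R\in8n\mathcal K$ has some $R^*\in\mathcal R$ with*

$$|R_{ij}-R^*_{ij}|\le C_\epsilon\,\psi(n,k)/n$$

*for all but at most $\epsilon N$ pairs $i<j$.*

*Proof.* We use $N\ge n^2/4$ throughout. Suppose first that $\psi(n,k)=k$. Since $|A||B|\le\frac k2(|A|+|B|)$, we have $\sum_{i,j}|R_{ij}|\le4nk$. At most $\epsilon N$ entries can therefore exceed $16k/(\epsilon n)$ in absolute value, and $\mathcal R=\{0\}$ suffices.

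Now suppose that $\psi(n,k)=\sqrt{k\ln(en/k)}$. Let $G$ be an $n\times n$ matrix of independent standard Gaussians. For $1\le b\le n$, put

$$\Gamma_b=\max_{|A|,|B|\le b}\Big|\sum_{i\in A,\,j\in B}G_{ij}\Big|.$$

There are at most $(en/b)^{2b}$ such sums, each of variance at most $b^2$. The standard bound for a Gaussian maximum gives $\mathbb E\Gamma_b\le3b^{3/2}\sqrt{\ln(en/b)}$.

Consider a comparison matrix $\tau$ with $m=|A|+|B|$. Shifting all $u_i$ slightly up, and then slightly down, writes $\tau$ as the average of two comparison matrices with no ties between the $u_i$ and the $v_j$. We may thus assume there are no such ties, and sort the $m$ numbers.

For each power of two $b<m$, cut the sorted list into consecutive stretches of $2b$ positions, the last of which may be shorter. Call the first $b$ positions of a stretch its lower half and the rest its upper half. Each pair of positions lies in opposite halves of one stretch for exactly one $b$.

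At scale $b$, at most $m/b$ stretches have a nonempty upper half. Each contributes two rectangles on which $\tau$ is constant, with sides at most $\min(b,k)$. Therefore

$$\mathbb E\sup_{x\in\mathcal K}\langle G,x\rangle\ \le\ 2\sum_{\substack{b=1,2,4,\dots\\ b<2k}}\frac{\mathbb E\Gamma_{\min(b,k)}}b\ \le\ 6\sqrt{k\ln(en/k)}\,\Big(1+\sum_{h\ge0}\sqrt{(h+1)2^{-h}}\Big).$$

The last step uses the fact that $x\ln(en/x)$ increases on $(0,n]$. The series converges, so $\omega=O(n\psi)$ for the set $8n\mathcal K$.

Sudakov's inequality now covers $8n\mathcal K$ by at most $2^{\epsilon N}$ Frobenius balls of radius $\rho=O(\psi/\sqrt\epsilon)$. Take their centers as $\mathcal R$. A matrix of Frobenius norm at most $\rho$ has at most $\epsilon N$ entries exceeding $2\rho/(n\sqrt\epsilon)$ in absolute value. $\square$

### 4.3 Counting the tournaments with a large margin

Warren's theorem [21] states that $N\ge v$ real polynomials of degree at most $D$ in $v$ variables realize at most $(4eDN/v)^v$ sign patterns in $\{-1,1\}^N$.

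*Proof of the upper bounds.* Let $\epsilon$ be a small absolute constant, to be chosen below. We may assume that $n$ is large in terms of $\epsilon$, since bounded $n$ can be absorbed into $C$.

Suppose that a CDN expresses $T$ with margin greater than $\delta$. Then $T_{ij}M_{ij}>2\delta$ for all $i<j$. Apply the Marginal part lemma with $r=\lceil\epsilon n\rceil$. It gives a matrix $L$ of rank at most $r$ such that

$$|M^0_{ij}-L_{ij}|\le\frac4{\epsilon^2n}$$

for all but at most $\epsilon N$ pairs.

For part (a), take $R^*$ from the Covering lemma and set $\delta=C\psi(n,k)/n$. For part (b), take $R^*=0$ and $\delta=C/n$. Variables that share no function are independent, so in part (b) we have $R_{ij}=0$ for all but at most $N/3$ pairs. In either case, if $C$ is large in terms of $\epsilon$, then

$$T_{ij}=\operatorname{sgn}(L_{ij}+R^*_{ij})\quad\text{for all but at most }(\tfrac13+\epsilon)N\text{ pairs }i<j.\tag{6}$$

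Write $L=UV^{\mathsf T}$ with $U,V\in\mathbb R^{n\times r}$. For fixed $R^*$, the entries $L_{ij}+R^*_{ij}$ are nonzero quadratic polynomials in $2nr\le5\epsilon N$ variables. A small perturbation of $U$ and $V$ removes any zero values and preserves (6). By Warren's theorem, these polynomials have at most $(5/\epsilon)^{5\epsilon N}$ sign patterns.

A tournament satisfying (6) is determined by $R^*$, a sign pattern and the set of exceptional pairs. With $H$ denoting binary entropy, the number of such tournaments is at most

$$2^{\epsilon N}\,(5/\epsilon)^{5\epsilon N}\,2^{H(1/3+\epsilon)N}.$$

Since $H(1/3)<0.92$, a small enough $\epsilon$ makes this at most $2^{0.95N}$. There are $2^N$ tournaments in total, which proves both bounds. $\square$

## 5 Application: Limits on structured ranking with CDNs

The Cycles theorem gives the exact confidence level at which the predictions of a CDN must agree with a single ranking. In a network of arity at most $k$, draw an arc $i\to j$ whenever $\Pr\{X_i>X_j\}\ge1-f_k$. This graph is acyclic, so some ordering of the variables respects all its arcs. No smaller threshold guarantees this. The same conclusion holds for team performances that are arbitrary functions of independent player scores, provided each player contributes to at most $k$ teams.

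The Tournaments theorem measures the cost of using graphs suited to exact message-passing. In a tree-structured CDN we have $\sum_c(|V_c|-1)\le n-1$, so at most $k(n-1)/2$ pairs share a function. Every such network of arity at most $n/3$ is therefore sparse. Likewise, if the graph joining variables that share a function has treewidth $w$, it has at most $w(n-1)$ edges. The network is then sparse whenever $w\le n/6$.

For almost every tournament, these networks improve on independent variables by at most a constant factor in the margin. With arity $\lceil\ln n\rceil$, for example, unrestricted graphs achieve a margin of order $(\ln n)/n$, while trees achieve only order $1/n$.

## 6 Discussion and future work

For products of CDFs of bounded arity, we found the exact threshold for preference cycles and the order of the optimal worst-case margin for tournaments. The closest earlier results are the cycle bound for independent variables [18, 19] and Alon's theorem for unrestricted distributions [1]. De Santis and Spizzichino [5] realize arbitrary ranking patterns with load-sharing models, which have no restriction corresponding to arity.

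Several ingredients come from other settings. The constant $f_k$ is known as the threshold for $k$-dependent events on the integers, in the line of work begun by Shearer [12, 14, 16]. Recurrence (4) and the device of a success following a string of failures also belong to that literature. Unrolling is what allows them to bound preference cycles in networks of arbitrary shape. He et al. [7] solved the related local lemma problem for events whose dependency graph is a cycle.

In Section 4, the resampling identity is of the kind used by Chatterjee [3], and the dyadic decomposition of an ordering follows de la Vega [4]. The use of sign-pattern counting against low-rank matrices goes back to Alon, Frankl and Rödl [2]. A logarithmic gain from selecting unusually imbalanced subsets is familiar from discrepancy theory [6].

We have not determined the optimal strength for a cycle of fixed length when $2\le k<n$, or the best constants in the Tournaments theorem. Our upper bounds also rely on the latent representation (1). The framework of [8] allows a valid CDF to have local functions that are not themselves CDFs, and we do not know whether such networks can express stronger preferences.
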